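# A Universal Energy Bound for Adaptive Estimate Passing over Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—In peer-to-peer optimization by estimate passing, an estimate moves between neighboring nodes according to a Markov chain. We ask how much energy can be saved by using many estimates. We allow a scheduler that observes the whole network, launches any number of estimates from one origin, and adaptively advances, suspends and abandons them. For every finite irreducible chain, reversible or not, and all nonnegative link energies, we prove that there is an origin from which any such scheduler needs at least $10^{-4}$ times the worst-case expected energy of a single estimate to visit all nodes. The origins that allow a saving by a factor $a$ carry an $O(1/a)$ share of the stationary energy consumption, and this order is sharp. The special case of independent walks gives the linear bound on the cover time speed-up conjectured by Alon et al., and extends it to directed networks. For scalar convex problems with almost sure accuracy guarantees, a worst-case origin, and energy independent of message length, one estimate is optimal among these schemes up to constant factors in energy and accuracy.

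## I. INTRODUCTION

A sensor network can solve an estimation problem by handing a tentative solution from node to node. Johansson, Rabi and Johansson [13] showed that it is enough to hand it to a random neighbor, which avoids routing and saves energy. They also noted that such an estimate may linger in one region or disappear, and suggested parallel estimates and re-initiation as remedies. This raises a design question: can a well-managed population of estimates reach the data of the network with much less energy than one unmanaged estimate? This paper shows that, when the estimates share a worst-case or typical origin, it cannot.

### A. Problem Formulation

The nodes $\mathcal V=\{1,\dots,N\}$ wish to solve

$$\underset{\theta\in[-r,r]}{\text{minimize}}\quad q(\theta)=\sum_{i=1}^N q_i(\theta),\tag{1}$$

where $q_i$ is convex, has subgradients bounded by $C$, and is known only to node $i$. Estimates move according to a transition matrix $P$. Links may be one-way. A step from $i$ to $j$ consumes energy $c_{ij}\ge0$, for example a power of the distance.

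A cost function can only be used once its node has been visited. We therefore study the energy needed to visit a given set of nodes, and return to (1) afterwards.

We compare two ways of visiting the nodes. In the first, one estimate follows $P$ until it is done. In the second, a scheduler has an unlimited supply of estimates at an origin. After each step it decides, with full knowledge of the past and at no charge, which estimate moves next. It can thus drop an estimate that is stuck, or keep a well-placed one in reserve. Parallel estimates, restarts from the origin, and merging of estimates are special cases.

### B. Related Work

Convergence of the subgradient method along a Markov chain is analyzed in [13], where parallel estimates are evaluated by simulation. Recent work treats estimates that exchange information when they meet [17], and re-initiation after losses [4].

Alon et al. [3, Conjecture 10] conjectured that, from the worst common origin, $k$ independent walks cover an undirected graph at most $O(k)$ times faster than one walk. The best general bound that we know in the literature is $O(k\log N)$ [8], [9]. For reversible chains, Hermon and Sousi [10] proved that the speed-up is of order $k$ when $k$ is at most the ratio of cover time to mixing time. Their work rests on the Gaussian free field description of cover times [6], which requires reversibility. We require neither reversibility nor a fixed schedule, and use no Gaussian tools.

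Adaptive scheduling is well understood for a *single* target, through the index of Dumitriu, Tetali and Winkler [7]; see also [12]. We borrow their optimal stopping function. Our Lemma 6 is a counterpart, for adaptively scheduled walks, of the lower bound of Matthews [16]. Lemma 3 is in the spirit of Aldous's concentration theorem [1] and uses the moment argument of Khas'minskii [15]. Decompositions of cover problems by scale appear in [14].

### C. Outline

Section II defines the model and proves the energy bound. Section III extends it to partial coverage, to problem (1), and to lost estimates. Section IV gives examples that mark the limits of the result, and Section V concludes.

## II. ADAPTIVE ESTIMATE PASSING

All our results concern expected energy. We may therefore charge $c(i)=\sum_jP_{ij}c_{ij}$ for every step out of node $i$, and we say that this energy is spent at $i$.

*Assumption 1:* a) $N\ge2$ and $P$ is irreducible. b) The function $c$ is nonnegative and not identically zero.

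Let $\pi$ be the stationary distribution, and let

$$\nu(i)=\frac{\pi(i)c(i)}{\sum_j\pi(j)c(j)}$$

be the long-run share of energy spent at $i$. For the chains of [13] with unit energies, $\nu$ is uniform.

**Algorithm 1** Adaptive estimate passing from the origin $x$.

1. Place an unlimited supply of estimates at $x$. Mark $x$ as visited and set $n:=0$.
2. Using the history and any private randomness, either stop or select one estimate. Let $z_n$ be its position.
3. Pay $c(z_n)$ and move the estimate according to a fresh draw from row $z_n$ of $P$. Mark its new position as visited.
4. Set $n:=n+1$ and go to step 2.

A scheduler *covers* $A\subseteq\mathcal V$ if, with probability 1, it stops at a finite stage $\sigma$ with all of $A$ visited. Let $J_x(A)$ be the infimum of the expected energy over such schedulers. It is nondecreasing in $A$.

For a single estimate with route $w_0,w_1,\dots$, let $Z(A)$ be the energy spent up to the first $n$ with $A\subseteq\{w_0,\dots,w_n\}$. Note that $Z(A\cup A')=\max\{Z(A),Z(A')\}$. Define

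$$v(z,A)=\mathbb E_z[Z(A)],\qquad T(A)=\max_zv(z,A),$$

$$H(z,y)=v(z,\{y\}),\qquad D(y)=\max_zH(z,y).$$

The function $v$ is nondecreasing in $A$, and $v(z,A)=v(z,A\setminus\{z\})$. The Markov property gives

$$v(z,A)\le c(z)+\sum_{z'}P_{zz'}v(z',A),\tag{2}$$

$$v(z,A)\le H(z,y)+v(y,A).\tag{3}$$

Equality holds in (2) when $A=\{y\}$ and $z\neq y$.

Our goal is to bound $T(A)$ in terms of $J_x(A)$. We split $A$ into clusters, each of which drains cheaply into a center, such that the centers are far from each other. One estimate pays roughly for the hardest cluster, plus a term that is logarithmic in the number of centers. We then show that a scheduler with a suitable origin must pay for each of these two terms.

### A. Preliminaries

We will repeatedly use the following observation. Consider a scheduler with expected energy $J$, and a function $\Psi_n$ of its history that is bounded for each $n$, with $\Psi_0$ deterministic. If each step increases $\Psi_n$ by at least $-\beta c(z_n)$ in conditional expectation, where $\beta\ge 0$, then summation gives

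$$\mathbb E[\Psi_{\min\{n,\sigma\}}]\ge\Psi_0-\beta J.\tag{4}$$

The first lemma is the standard occupation identity.

*Lemma 2 ([2, Proposition 2.3]):* Let $w_0=z$, and let $\tau$ be a stopping time with $w_\tau=z$ and $0<\mathbb E[\tau]<\infty$. The expected number of visits to $i$ at times $0,\dots,\tau-1$ is $\pi(i)\mathbb E[\tau]$.

Consequently, a fraction $\nu(S)$ of the expected energy of such a tour is spent in the set $S$.

The next lemma controls the upper tail of $Z(A)$.

*Lemma 3:* Let $d>0$ and suppose that $D(y)\le d$ for all $y\in A$. Then, for every $z$,

$$\mathbb E_z\left[\exp\left(\frac{Z(A)-4T(A)}{4d}\right)\right]\le2.$$

*Proof:* Let $U\subseteq A$ be nonempty. Conditioning on the first node of $U$ that is visited gives $v(z,U)\ge\min_{y\in U}v(y,U)$. By (3), $T(U)\le d+v(y,U)$ for every $y\in U$. Hence

$$v(z,U)\ge T(U)-d\quad\text{for all }z.\tag{5}$$

Put $U_n=A\setminus\{w_0,\dots,w_n\}$. For $1\le j\le\lceil T(A)/d\rceil$, let phase $j$ consist of the times $n$ with $(j-1)d<T(U_n)\le jd$. Let $Z_j$ be the sum of $c(w_n)$ over these times. The phases are intervals, possibly empty, and occur in decreasing order of $j$. Once $T(U_n)=0$, almost surely no further energy is needed. Thus $Z(A)=\sum_jZ_j$ almost surely.

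Suppose that $n$ lies in phase $j$, and let $\tau$ be the first time after that phase. We have $v(w_n,U_n)\le jd$, while (5) gives

$$v(w_\tau,U_\tau)=v(w_\tau,U_{\tau-1})\ge(j-2)d.$$

By the strong Markov property, the conditional expected energy spent from time $n$ to time $\tau$ is at most $2d$.

Let $a_n=c(w_n)$ if $n$ lies in phase $j$, and $a_n=0$ otherwise. For each positive integer $p$,

$$Z_j^p\le p!\sum_{n_1\le\dots\le n_p}a_{n_1}\cdots a_{n_p}.$$

We take conditional expectations of the sums over $n_p,n_{p-1},\dots,n_1$ in turn. Given the history up to the first time at which $T(U_n)\le jd$, this bounds the $p$th moment of $Z_j$ by $p!(2d)^p$. The conditional mean of $\exp(Z_j/(4d))$ is therefore at most $\sum_{p\ge0}2^{-p}=2$. Combining the phases,

$$\mathbb E_z[\exp(Z(A)/(4d))]\le2^{\lceil T(A)/d\rceil}\le2\exp(T(A)/d).\qquad\blacksquare$$

We now show that scheduling gains little on a single cluster.

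*Lemma 4:* Let $o\in A$ and $d=D(o)>0$. Suppose that $H(y,o)\le d/2$ and $D(y)\le2d$ for all $y\in A$. Then there is a node $x$ with $c(x)>0$ such that

$$d\le2J_x(A)\quad\text{and}\quad T(A)\le9J_x(A).$$

*Proof:* Some maximizer $x$ of $H(\cdot,o)$ has $c(x)>0$. Otherwise, equality in (2) would make the set of maximizers closed under $P$. That set excludes $o$, contradicting irreducibility. Note that $x\notin A$.

Fix a scheduler with origin $x$ that covers $A$ with expected energy $J<\infty$. Call an estimate *active* once it has visited $A$, and let $m_n$ be the number of active estimates at stage $n$.

We first bound $m_\sigma$. Give each active estimate the weight $d/2$, and each inactive estimate at $z$ the weight $d-H(z,o)\ge0$. Estimates that have not moved have weight zero. If an inactive estimate moves from $z$ to $z'$, its new weight is at most $d-H(z',o)$, whether or not it becomes active. Since $z\ne o$, its weight increases by at most $c(z)$ in expectation. Applying (4) to minus the total weight, and using monotone convergence for $m_n$, we get

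$$\mathbb E[m_\sigma]\le2J/d.\tag{6}$$

Since $m_\sigma\ge1$, it follows that $d\le2J$.

Next, let $U$ be the currently unvisited part of $A$, and let $y_1,\dots,y_m$ be the positions of the active estimates. Run independent auxiliary walks from these positions until they reach $o$. Let $R_1,\dots,R_m$ be the sets that they visit, endpoints included. Define

$$\Psi=\sum_{i=1}^mH(y_i,o)+\mathbb E\Big[v\Big(o,U\setminus\bigcup_{i=1}^mR_i\Big)\Big],$$

where the expectation is over the auxiliary walks only. By the strong Markov property, for each $i$,

$$\Psi=\sum_{l\ne i}H(y_l,o)+\mathbb E\big[v(y_i,U^{(i)}\cup\{o\})\big],\qquad U^{(i)}=U\setminus\bigcup_{l\ne i}R_l.\tag{7}$$

Deleting $y_i$ from $U$ does not change this expression. There are three kinds of steps.

- If active estimate $i$ moves, then (2) and (7) show that $\Psi$ decreases by at most $c(y_i)$ in expectation.
- If an inactive estimate moves and stays inactive, then $\Psi$ is unchanged.
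- If an estimate becomes active at $y\in A$, apply (7) to that estimate. A term $v(o,U')$ inside the expectation is replaced by $v(y,U'\cup\{o\})$. By (3), this lowers $\Psi$ by at most $H(o,y)\le2d$.

Thus (4) applies to $\Psi_n+2dm_n$ with $\beta=1$. Up to stage $\sigma$, this process is dominated by the integrable variable $T(A)+3dm_\sigma$. Initially $\Psi_0=v(o,A)$, and at the end $\Psi_\sigma\le dm_\sigma$. By (6),

$$v(o,A)\le J+3d\,\mathbb E[m_\sigma]\le7J.$$

Finally, (3) gives $T(A)\le d+v(o,A)\le9J$. Taking the infimum over schedulers completes the proof. ■

For well-separated targets, the difficulty is that the scheduler can leave estimates near many targets and then visit those targets in quick succession. We handle this with a potential that accounts for all estimates at once. It is built from

$$\psi(s)=\begin{cases}e^{-30}s^2/4,&0\le s\le2,\\ e^{s-32},&2\le s\le32,\end{cases}\qquad L=68e^{30}.$$

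The function $\psi$ is continuously differentiable, with $\psi(0)=0$, $\psi(32)=1$ and $0\le\psi'\le1$. Moreover, $\psi''\ge e^{-30}/2$ except at $s=2$. Call a finite vector with entries in $[0,32]$ *admissible* if at most one entry is smaller than 2.

*Lemma 5:* Let $a_y\in[0,1]$ and $W(u)=L+\sum_ya_y\psi(u_y)$. If $u$ is admissible, then the numbers $p_y=a_y\psi'(u_y)/W(u)$ are nonnegative and sum to at most 1. For every admissible $u'$,

$$\log W(u')-\log W(u)\ge\sum_yp_y(u'_y-u_y).\tag{8}$$

*Proof:* We have $\psi'(u_y)=\psi(u_y)$ for all but at most one index, and at that index $\psi'(u_y)\le1\le L$. This proves the first claim.

Let $\mu$ be the right-hand side of (8), so that $|\mu|\le32$. Put $\Delta_y=u'_y-u_y$ and

$$\rho_y=e^{-\mu}\psi(u'_y)-\psi(u_y)-\psi'(u_y)\Delta_y+\mu\psi(u_y).$$

Direct summation gives

$$e^{-\mu}W(u')-W(u)=L(e^{-\mu}-1+\mu)+\sum_ya_y\rho_y.\tag{9}$$

If $u_y,u'_y\ge2$, then

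$$\rho_y=\psi(u_y)\big(e^{\Delta_y-\mu}-1-(\Delta_y-\mu)\big)\ge0.$$

At most two indices remain. For these, $e^{-\mu}\ge1-\mu$ yields

$$\begin{aligned}\rho_y&\ge\psi(u'_y)-\psi(u_y)-\psi'(u_y)\Delta_y-\mu\big(\psi(u'_y)-\psi(u_y)\big)\\&\ge e^{-30}\Delta_y^2/4-|\mu||\Delta_y|\ \ge\ -e^{30}\mu^2.\end{aligned}$$

We also have $e^{-\mu}-1+\mu\ge\mu^2/(2+|\mu|)\ge\mu^2/34$. For $\mu\le0$, the first inequality follows from the exponential series. For $\mu\ge0$, it states that $(2+\mu)e^{-\mu}-2+\mu\ge0$, and this function vanishes at zero and is nondecreasing. By the choice of $L$, the right-hand side of (9) is nonnegative, which is (8). ■

*Lemma 6:* Let $d>0$, and let $Y$ be a set of $M\ge2$ nodes. Suppose that $D(y)\le d$ and $H(y',y)\ge d/8$ for all distinct $y,y'\in Y$. Then there is a node $x$ with $c(x)>0$ such that

$$d\log(2M)\le512J_x(Y)+39d.$$

*Proof:* Put $b=d/16$. For $y\in Y$, let $h_y:\mathcal V\to[0,b]$ solve

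$$h_y(y)=0,\qquad h_y(z)=\min\{b,\ c(z)+(Ph_y)(z)\}\quad(z\ne y).$$

A solution is obtained by monotone iteration from zero. It represents the cost of reaching $y$ when one may give up at price $b$. Let $G_y=\{z:h_y(z)=b\}$. At every node,

$$Ph_y\ge h_y-c.\tag{10}$$

We first choose the origin. Outside $G_y\cup\{y\}$ we have $Ph_y=h_y-c$, and on $G_y$ we have $Ph_y\le h_y$. By optional stopping, the expected energy spent outside $G_y$ before reaching $y$ is at most $b$, from any start.

Take another node $y'\in Y$, and consider the tour from $y'$ to $y$ and back. Its expected energy is at most $2d$, of which at least $d/8-b=d/16$ is spent in $G_y$. Lemma 2 gives $\nu(G_y)\ge1/32$. By averaging, there is a node $x$ with $\nu(x)>0$ for which

$$Y_x=\{y\in Y:h_y(x)=b\}$$

has at least $M/32$ elements. Note that $c(x)>0$ and $x\notin Y_x$.

We next show that no node is close to two targets. Start a walk at $z$ and stop it on entering $G_y\cup\{y\}$. Let $\xi$ be its expected energy and $\eta$ the probability that it stops in $G_y$. Then $h_y(z)=\xi+b\eta$ and $H(z,y)\le\xi+d\eta$, so $H(z,y)\le16h_y(z)$. For distinct $y,y'\in Y$,

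$$H(z,y)+H(z,y')\ge v(z,\{y,y'\})\ge\min\{H(y,y'),H(y',y)\}\ge d/8.$$

Hence at most one $y$ has $h_y(z)<d/256$. The vector with entries $u_y(z)=512h_y(z)/d$, $y\in Y_x$, is therefore admissible for every $z$.

Now fix a scheduler with origin $x$ that covers $Y$ with expected energy $J$. Denote the positions of its estimates by $s_1,s_2,\dots$, and define

$$\Psi=\log\Big(L+\sum_{\substack{y\in Y_x\\ y\text{ unvisited}}}\ \prod_i\psi\big(u_y(s_i)\big)\Big).$$

Estimates at $x$ contribute factors equal to 1, so the products are well defined and $\Psi$ is bounded.

Suppose that the selected estimate moves from $z$ to $z'$. For $y$ unvisited before the step, let $a_y$ be the product over all other estimates. For the remaining $y$, let $a_y=0$. Before the step, $\Psi=\log W(u(z))$. After the step, $\Psi=\log W(u(z'))$, even if $z'$ is a newly visited target, because $\psi(u_y(y))=0$. By Lemma 5 and (10), the conditional expected increment is at least

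$$\sum_yp_y\big((Pu_y)(z)-u_y(z)\big)\ge-512c(z)/d.$$

The potential starts at $\log(L+|Y_x|)$ and ends at $\log L$. Thus (4) and bounded convergence give

$$512J/d\ge\log\frac{M}{32L}=\log(2M)-\log(64L).$$

Since $\log(64L)<39$, the result follows. ■

The last lemma lets us select cluster centers even though $H$ is not symmetric.

*Lemma 7 (Chvátal and Lovász [5]):* Every finite loopless directed graph has a vertex set $Y$ such that no arc joins two vertices of $Y$, and every vertex can reach $Y$ by a directed path of at most two arcs.

### B. The Energy Bound

The main theorem says that a single estimate spends little energy at nodes from which scheduling is cheap. Throughout, $\kappa=10^4$.

*Theorem 8:* Let Assumption 1 hold, and let $A\subseteq\mathcal V$ and $B\ge0$. From any start, the expected energy that a single estimate spends in

$$S=\{x:J_x(A)\le B\}$$

before it has visited all of $A$ is at most $\kappa B$. In particular,

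$$\max_xJ_x(A)\le T(A)\le\kappa\max_xJ_x(A).\tag{11}$$

*Proof:* Set $c$ to zero outside $S$, and redefine all quantities accordingly. If the new $c$ vanishes identically, the claim is immediate. Otherwise, no $J_x(A)$ has increased, so

$$J_x(A')\le B\quad\text{whenever }A'\subseteq A\text{ and }c(x)>0.\tag{12}$$

We must show that $T(A)\le\kappa B$ for the new energies.

Nodes with $D(y)=0$ are almost surely reached at zero energy. We remove them from $A$, and assume that $A$ remains nonempty. Let $d_0=\max_{y\in A}D(y)$. Lemma 4 for a single node, together with (12), gives $d_0\le2B$. Put $d_\ell=2^{-\ell}d_0$ and

$$A_\ell=\{y\in A:d_\ell/2<D(y)\le d_\ell\},\qquad\ell=0,1,\dots$$

Fix a nonempty $A_\ell$. Draw an arc from $y$ to $y'$, for distinct nodes of $A_\ell$, if $H(y,y')<d_\ell/8$. Let $Y$ be the set given by Lemma 7, and let $M=|Y|$. By (3), the clusters

$$A_{\ell,o}=\{y\in A_\ell:H(y,o)\le d_\ell/4\},\qquad o\in Y,$$

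have union $A_\ell$. Since $D(o)>d_\ell/2$, each cluster satisfies the hypotheses of Lemma 4. By (12),

$$T(A_{\ell,o})\le9B.$$

If $M\ge2$, then Lemma 6 and (12) give

$$d_\ell\log(2M)\le512B+39d_\ell\le590B.$$

This bound also holds when $M=1$. By Lemma 3, from any start,

$$\mathbb E\left[\exp\left(\frac{Z(A_\ell)-36B}{4d_\ell}\right)\right]\le\sum_{o\in Y}\mathbb E\left[\exp\left(\frac{Z(A_{\ell,o})-36B}{4d_\ell}\right)\right]\le2M.$$

Jensen's inequality now yields

$$T(A_\ell)\le36B+4d_\ell\log(2M)\le2396B.$$

It remains to combine the scales. Write $s_+=\max\{s,0\}$. Since $s_+\le e^s/2$, Lemma 3 gives $\mathbb E[(Z(A_\ell)-4T(A_\ell))_+]\le4d_\ell$. As $Z(A)=\max_\ell Z(A_\ell)$,

$$T(A)\le4\max_\ell T(A_\ell)+\sum_{\ell\ge0}4d_\ell\le9584B+16B\le\kappa B.$$

This proves the first claim. The right inequality in (11) is the case $B=\max_xJ_x(A)$, where $S=\mathcal V$. The left inequality holds because a scheduler may use just one estimate. ■

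The lower bound is not caused by a few unusual origins.

*Corollary 9:* Under Assumption 1, for every $a>0$,

$$\nu\{x:J_x(\mathcal V)\le T(\mathcal V)/a\}\le2\kappa/a.\tag{13}$$

Moreover, $\sum_x\nu(x)J_x(\mathcal V)\ge T(\mathcal V)/(4\kappa)$.

*Proof:* Assumption 1 implies $T(\mathcal V)>0$. Let $B=T(\mathcal V)/a$, and let $S$ be the set in (13). Start at a maximizer of $v(\cdot,\mathcal V)$, visit all nodes, and return to the start. By Lemma 2, the expected energy spent in $S$ is at least $\nu(S)T(\mathcal V)$.

The return takes no longer than visiting all nodes afresh. Two applications of Theorem 8 therefore bound the same energy by $2\kappa B$, which gives (13). For the last claim, integrate $\nu\{x:J_x(\mathcal V)>B\}\ge1-2\kappa B/T(\mathcal V)$ over $0<B<T(\mathcal V)/(2\kappa)$. ■

*Corollary 10:* Let $P$ be any irreducible chain on $N\ge2$ states. Let $t_k(x)$ be the expected number of rounds needed for $k$ independent walks from $x$ to visit all states, and let $t_{\rm cov}=\max_xt_1(x)$. For every $k\ge1$,

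$$\max_xt_k(x)\ge\frac{t_{\rm cov}}{\kappa k},\qquad\sum_x\pi(x)t_k(x)\ge\frac{t_{\rm cov}}{4\kappa k}.$$

*Proof:* Take $c\equiv1$. Moving $k$ estimates in turn shows that $J_x(\mathcal V)\le kt_k(x)$. Apply (11) and Corollary 9. ■

For simple random walk on an undirected graph, the first inequality proves Conjecture 10 of [3].

## III. EXTENSIONS

An approximate solution of (1) does not require data from every node. Let $J_x^{(m)}$ be the infimum of the expected energy over schedulers with origin $x$ that almost surely stop with at most $m$ nodes unvisited. The scheduler may decide along the way which nodes to skip.

*Proposition 11:* Let Assumption 1 hold, and let $m\ge0$ be an integer. From any start, a single estimate reduces the number of unvisited nodes to at most $2m$ with expected energy at most $64\kappa\max_xJ_x^{(m)}$.

*Proof:* The case $m=0$ is (11), so let $m\ge1$. Fix $B>\max_xJ_x^{(m)}$. For each $x$, choose a corresponding scheduler with expected energy at most $B$.

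Form a random set $A$ by including each node independently with probability $p$, where $(1-p)^m=1/2$. Let $s_x(A)$ be the probability, given $A$, that the scheduler from $x$ visits all of $A$. Its mean is at least $1/2$, so $s_x(A)\ge1/8$ with probability at least $3/8$. For such $A$, repeating the scheduler with fresh estimates until one run succeeds shows that $J_x(A)\le8B$.

Run a single estimate independently of $A$. Condition on its route, and consider a time $n$ at which more than $2m$ nodes are unvisited. All of $A$ has been visited by then with probability at most $1/4$. Hence, with probability at least $1/8$, some node of $A$ is unvisited and $J_{w_n}(A)\le8B$.

Multiply by $c(w_n)$, sum over these times, and take expectations. Theorem 8, applied for each $A$, shows that one eighth of the expected energy in question is at most $8\kappa B$. Finally, let $B$ decrease to $\max_xJ_x^{(m)}$. ■

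We can now treat problem (1). An *optimization scheme* is a scheduler that learns $q_i$ when node $i$ is first visited, may use all that it has learned, and outputs $\hat\theta\in[-r,r]$ when it stops. It is *$\varepsilon$-accurate* if, on every instance, it almost surely stops with $q(\hat\theta)\le\min q+\varepsilon$. As before, the energy of a step does not depend on the length of the message.

*Corollary 12:* Let Assumption 1 hold. Suppose that for every origin there is an $\varepsilon$-accurate scheme whose expected energy is at most $B$ on every instance. Then, from every origin, there is a $4\varepsilon$-accurate scheme that uses a single estimate and has expected energy at most $64\kappa B$.

*Proof:* Run one of the given schemes with all $q_i=0$. Suppose that it stops with unvisited set $U$ with positive probability. For some sign $s\in\{-1,1\}$, it does so with $s\hat\theta\ge0$ with positive probability.

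Replace $q_i$ by $sC\theta$ for $i\in U$. The event just described keeps its probability, since the changed functions are never seen on it. On this event the error is $C|U|(s\hat\theta+r)\ge Cr|U|$. Thus $|U|\le m=\lfloor\varepsilon/(Cr)\rfloor$, and so $J_x^{(m)}\le B$ for all $x$.

Now let one estimate collect cost functions until at most $2m$ nodes are unvisited, and output a minimizer of the collected sum. Each omitted function varies by at most $2Cr$, so the error is at most $4mCr\le4\varepsilon$. Proposition 11 bounds the energy. ■

This corollary concerns the single random route of [13], and makes no optimality claim for the subgradient update used there. For quadratic costs, the estimate in the proof only needs to carry two running sums and a counter, updated on first visits.

Losses are also covered. A transmission that is lost can be treated as one that arrives and is then abandoned. This leaves the energy unchanged and can only enlarge the visited set. The lower bounds therefore hold under any loss mechanism that cannot see future moves, even an adversarial one, provided that replacements are issued by the origin.

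## IV. EXAMPLES

We give three examples, all with $c\equiv1$.

The first shows that (13) is sharp up to a constant. Take a hub and two leaves. The hub sends to each leaf with probability $1/2$. A leaf returns the estimate with probability $\delta\in(0,1)$ and otherwise keeps it. Then $T(\mathcal V)\ge1/\delta$, while repeated launches from the hub visit both leaves with expected energy 3. The hub thus allows a saving by the factor $a=T(\mathcal V)/3$, which is unbounded as $\delta\to0$. Its share of the energy is $\delta/(1+\delta)\ge1/(6a)$.

The second shows that, at a given origin, adaptive schedulers can be much stronger than any number of independent walks. Take a hub and $M$ one-way loops, each with an entry node and an exit node. The hub selects an entry node uniformly. An entry node forwards the estimate to its exit node with probability $1/M$ and otherwise keeps it. Exit nodes send to the hub. Put $\lambda=\sum_{j=1}^M1/j$.

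A scheduler at the hub can abandon each estimate that enters a completed loop, and push the others to their exit nodes. Its expected energy is $M\lambda+M^2\le2M^2$. For $k$ independent walks moved in turn, successive arrivals at exit nodes have independent uniform labels, so $M\lambda$ arrivals are needed on average. Each step produces an arrival with conditional probability at most $1/M$. The expected energy is therefore at least $M^2\lambda\ge M^2\log M$, for every $k$.

The third shows that the common origin is essential. On a path with $N$ nodes, let the estimate move to each neighbor with probability $1/2$, and hold with probability $1/2$ at the ends. Then $H(i,i+1)=2i$, so $T(\mathcal V)\ge N(N-1)$. If new estimates could be launched from any visited node, each new node could be reached with expected energy 2, for a total of at most $2(N-1)$. Schemes in which every node may re-initiate, such as the timeout rules of [13] and [4], are thus outside the scope of Theorem 8.

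## V. CONCLUSIONS

On every finite irreducible chain and for all nonnegative link energies, adaptive management of estimates from a worst-case or typical common origin saves at most a constant factor in the expected energy needed to visit all nodes. For a worst-case origin, the conclusion carries over to problem (1) at every almost sure accuracy level, with a factor four in accuracy, when energy is independent of message length.

We have not optimized the constant $\kappa$. It remains open whether the worst-origin saving tends to one when hitting energies are negligible compared with the covering energy, and whether Corollary 12 has a counterpart for accuracy in expectation, as is customary in stochastic approximation [11].
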